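# How Much Comparison Noise Can Interactive Learning Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a class of VC dimension $d$ from labels with Tsybakov noise of exponent $\kappa$ and pairwise comparisons with adversarial noise. Xu, Zhang, Miller, Singh and Dubrawski reach accuracy $\varepsilon$ with a number of labels independent of $d$ when the comparison error is $O(\varepsilon^{2\kappa})$. They show that error $O(\varepsilon^2)$ is necessary for a restricted family of algorithms. We prove that the optimal tolerance is $\Theta(\varepsilon^{\kappa+1})$. Above this level every algorithm needs $\Omega(d\varepsilon^{1-\kappa})$ labels, even with unlimited comparisons and $2^{2^{0.99d}}$ unlabeled points. The restriction on unlabeled data is sharp: with $2^{2^{1.01d}}$ points the tolerance becomes $\Theta(\varepsilon^2)$. Up to logarithmic factors, we determine the minimax label complexity on both sides of these thresholds and the optimal total query complexity below them.

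## 1 Introduction

An expert who cannot cheaply label an instance can often say which of two instances is more likely to be positive. Xu et al. [1] showed that such comparisons can remove the hypothesis class from the label complexity altogether. Their subroutine ADGAC sorts a sample and uses labels only to find where the sorted list changes sign. It needs $\tilde O(\varepsilon^{2-2\kappa})$ labels, the cost of learning a threshold on a line.

This guarantee requires a comparison error $\nu'=O(\varepsilon^{2\kappa}\delta)$, where $\delta$ is the failure probability. The converse in [1] gives only $\nu'=O(\varepsilon^2)$, and it covers only learners that threshold the oracle's ranking. The two exponents differ for every $\kappa>1$. Moreover, a general learner could use the hypothesis class to correct the ranking. Other work on classification with comparisons [2, 3] treats exact or randomly corrupted answers and does not address this gap.

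**Our Contributions:** We find the largest comparison error under which the label complexity is independent of $d$, and the cost of exceeding it.

- We construct a class of small decision trees on the uniform cube for which every learner needs $\Omega(d\nu'/\varepsilon^{2\kappa})$ labels whenever $C\varepsilon^{\kappa+1}\le\nu'\le\varepsilon^2$. The oracle is a fixed ranking known to the learner, and the pool may be doubly exponential in $d$.
- We give matching algorithms. For $\nu'\le c\varepsilon^{\kappa+1}$ they use $\tilde O(\varepsilon^{2-2\kappa})$ labels, and fewer comparisons than [1]. For $\nu'\ge C\varepsilon^{\kappa+1}$ they match our lower bounds, all the way to uninformative comparisons.
- We show that the tolerance changes from $\varepsilon^{\kappa+1}$ to $\varepsilon^2$ when the pool size $N$ crosses $\log_2\log_2N\approx d$.
- We show that the exponent $2\kappa$ is optimal if the noise inequality is assumed only within the hypothesis class.

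**Table 1.** Learning with $\tilde O(\varepsilon^{2-2\kappa})$ labels. Query counts omit logarithmic factors.

| Label noise | Work | Pool size | # Query | Tolerance |
|---|---|---|---|---|
| Tsybakov | [1] | polynomial | $\theta d+\theta\varepsilon^{2-2\kappa}$ | $\Omega(\varepsilon^{2\kappa}\delta)$ |
| Tsybakov | **Here** | polynomial to $2^{2^{0.99d}}$ | $\theta d+\varepsilon^{2-2\kappa}$ | $\Theta(\varepsilon^{\kappa+1})$ |
| Tsybakov | **Here** | at least $2^{2^{1.01d}}$ | $\theta d+\varepsilon^{2-2\kappa}$ | $\Theta(\varepsilon^{2})$ |
| Bernstein | **Here** | polynomial to $2^{2^{0.99d}}$ | polynomial | $\Theta(\varepsilon^{2\kappa})$ |

## 2 Preliminaries

**Notations:** Let $\mathbb C$ be a class of $\pm1$-valued classifiers of VC dimension at most $d$, and let $f(x)=\mathbb E[Y\mid X=x]$. We assume $h^*=\operatorname{sign}f\in\mathbb C$, so that
$$\mathsf{err}(h)-\mathsf{err}(h^*)=\mathbb E\big[|f(X)|\,\mathbf 1\{h(X)\ne h^*(X)\}\big].$$
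Write $\mathsf{DIS}(V)$ for the set of points on which members of $V$ disagree, and $B(h^*,r)=\{h\in\mathbb C:\Pr[h\ne h^*]\le r\}$. The disagreement coefficient is $\theta=\max\{1,\sup_{r\ge\varepsilon}\Pr[\mathsf{DIS}(B(h^*,r))]/r\}$. We make the usual measurability assumptions.

Fix $\kappa\ge1$, $\mu\in(0,1/2]$ and $\zeta\in(0,1)$. Constants $c,C>0$ depend only on these parameters and may change between occurrences. We take $\varepsilon$ sufficiently small and put $L=\lceil\log_2(12/\varepsilon)\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$, but no dependence on $d$.

**Problem Setup:** We use the following noise conditions.

**Condition 1 (Tsybakov).** Every measurable classifier $h$ satisfies $\mathsf{err}(h)-\mathsf{err}(h^*)\ge\mu\Pr[h\ne h^*]^\kappa$.

**Condition 2 (Bernstein).** The same inequality holds for every $h\in\mathbb C$.

**Condition 3 (Adversarial comparisons).** For independent $X,X'$, the answer $Z(X,X')\in\{\pm1\}$ satisfies $\Pr[Z(X,X')(h^*(X)-h^*(X'))<0]\le\nu'$.

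The arXiv version of [1] states Condition 2, while its proof uses a tail bound on $|f|$ that amounts to Condition 1. We treat both.

The learner knows $\mathbb C,\kappa,\mu,\nu'$ and sees the instances of $N$ i.i.d. pairs $(X_i,Y_i)$. A label query reveals $Y_i$, so each pool point has one label. A comparison reveals $Z(X_i,X_j)$. Comparisons may be intransitive or random, but are independent of the labels given the instances. The learner *succeeds* if its output satisfies $\Pr[\hat h\ne h^*]\le\varepsilon$.

Let $\mathsf{SC}$ be the least label budget with which, for every class of VC dimension at most $d$, some learner succeeds with probability at least $2/3$ on all problems satisfying Conditions 1 and 3. Define $\mathsf{SC}^{\rm B}$ likewise with Condition 2. Our upper bounds return members of $\mathbb C$, and our lower bounds allow any output.

The tolerance need not depend on the confidence. For failure probability $\delta$, run at accuracy $\varepsilon/5$ on $O(\log(1/\delta))$ disjoint pools. Estimate the distances between the outputs to within $\varepsilon/10$ from unlabeled data, and return an output whose estimated distance to more than half of them is at most $\varepsilon/2$.

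**Working on the Pool:** Let $P$ be the uniform distribution on the pool and $\operatorname{dist}(h,h')=P(h\ne h')$. Orient each pair $i<j$ by $Z(X_i,X_j)$. A pair is *wrong* in a tournament or a list if it ranks an $h^*$-positive point below an $h^*$-negative one. Put
$$\nu=50\nu',\qquad \omega=\varepsilon^{2\kappa},\qquad \tau(u)=\mu(u/2)^{\kappa-1}.$$
The pool is *regular* if it has these properties.

- **(P1)** Distances and excess errors of members of $\mathbb C$, computed from $P$ and $f$, are within $\omega$ of their true values.
- **(P2)** At most $\nu N^2/2$ pairs are wrong.
- **(P3)** If Condition 1 holds, then $P(|f|<\tau(u))\le u$ for all $u\ge2\omega$.
- **(P4)** $P(\mathsf{DIS}(B(h^*,r)))\le\theta\max\{r,\varepsilon\}+\omega$ for all $r$.

We describe our procedures as if each draw from $P$ carried a fresh label of mean $f$. Conditional draws use rejection sampling. The following lemma removes this idealization.

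**Lemma 4.** *Suppose that on every regular pool such a procedure returns a labeling within distance $\varepsilon/4$ of $h^*$ with probability at least $0.9$, using in expectation at most $T$ draws and $m$ labels. If $N\ge\max\{(d/\varepsilon)^C,10^6T^2\}$, it yields a learner that uses at most $100m$ labels and succeeds with probability at least $0.84$.*

## 3 Deciding the Label of a Region

Our algorithms rest on one task. We are given a region $A$ with $P(A)\ge a\ge\varepsilon/32$ and the promise that
$$P(h^*\ne\sigma\mid A)\le1/100\quad\text{for some }\sigma\in\{\pm1\},\tag{1}$$
and we must find $\sigma$. A plain vote can fail, because a small minority with reliable labels can outweigh a majority whose labels are nearly random.

### 3.1 Algorithm Description

Let $\tau=\tau(a/100)$ and $q=90\nu/a^2$. The first subroutine removes most of the minority by sorting.

> **Subroutine 1: Trimmed Vote**
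> 1. Set $k=\lceil100/\tau^2\rceil$ if $q\le\tau/4$, and $k=\lceil C(1+qdL)/\tau^2\rceil$ otherwise.
> 2. Draw $3k$ points from $P(\cdot\mid A)$, sort them by randomized Quicksort, and label the middle $k$.
> 3. If $q\le\tau/4$, return the majority label.
> 4. Otherwise, consider the $h\in\mathbb C$ that are constant on all but at most $qk$ middle points. Find one that best fits the labels and return its constant.

The second uses a very large pool to find points that the class can hardly distinguish, an idea of Hanneke and Yang [4].

> **Subroutine 2: Cell Vote**
> 1. Take a smallest $(\tau/400)$-cover $G\subseteq\mathbb C$ under $P(\cdot\mid A)$. Partition $A$ into cells according to the values of $G$, and let $J$ be the number of cells.
> 2. Let $\Gamma$ be the cell of a point drawn from $P(\cdot\mid A)$. If $P(\Gamma\mid A)<1/(100J)$, return $+1$.
> 3. Return the majority label of $\lceil100/\tau^2\rceil$ draws from $P(\cdot\mid\Gamma)$.

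Here and below, a procedure returns an arbitrary answer if an object it seeks does not exist.

### 3.2 Theoretical Analysis

**Theorem 5.** *Assume Condition 1, a regular pool, the promise (1), and $q\le1/8$. Each subroutine returns $\sigma$ with probability at least $0.7$. Moreover, $J\le\exp(Cd2^dL)$ for every $A$.*

The requirement $q\le\tau/4$ reads $\nu=O(a^{\kappa+1})$. In this range Trimmed Vote never consults the hypothesis class.

## 4 Learning a Generic Hypothesis Class

We use the disagreement framework of [8], as [1] does. Comparisons reduce the version space to a constant number of candidates, and the subroutines choose among them.

> **Algorithm 3** (target radius $r_0\ge\varepsilon/4$)
>
> Start with $r=1$ and any $g\in\mathbb C$. While $r>r_0$:
> 1. Set $V=\{h\in\mathbb C:\operatorname{dist}(h,g)\le r\}$, $\alpha=2^{-14}r$ and $n=\lceil CdL\rceil/\alpha$.
> 2. Draw $n$ points and Quicksort those in $\mathsf{DIS}(V)$. Let $t_g$ be the number of listed points on which $g=-1$.
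> 3. For each cut position $t$ that is a multiple of $\alpha n$ with $|t-t_g|\le3rn$, choose a candidate $h_t\in V$ that best fits the labeling "$-1$ on the first $t$ points, $+1$ afterwards."
> 4. For any two candidates $h,h'$ at distance at least $r/4$, let $A$ be the heavier of $\{h>h'\}$ and $\{h<h'\}$. Take the majority of $CL$ runs of Subroutine 1 with $a=r/8$. The candidate with the opposite value on $A$ loses.
> 5. Replace $g$ by an undefeated candidate and halve $r$.
>
> Return $g$.

To express the cost of larger noise, put
$$s=\frac{\min\{\nu',\varepsilon\}}{\varepsilon^2},\qquad \Psi=\begin{cases}s,&s\le1,\\ s^{\max\{3-2\kappa,\,0\}},&s>1.\end{cases}$$

**Theorem 6.** *Assume Conditions 1 and 3 and $N\ge(d/\varepsilon)^C$.*

*(a) If $\nu'\le c\varepsilon^{\kappa+1}$, then $\mathsf{SC}=\tilde O(\varepsilon^{2-2\kappa})$.*

*(b) If $\nu'\le c\varepsilon^2$ and $N\ge\exp(Cd2^dL)$, then $\mathsf{SC}=\tilde O(\varepsilon^{2-2\kappa})$.*

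*(c) For every $\nu'$, $\mathsf{SC}=\tilde O(\varepsilon^{2-2\kappa}(1+d\Psi))$.*

*In (a) and (b), with probability at least $2/3$ the learner both succeeds and makes $\tilde O(\theta d\log(2d)+\varepsilon^{2-2\kappa})$ comparisons.*

**Theorem 7.** *If $\nu'\le c\varepsilon^{2\kappa}$ and $N\ge(d/\varepsilon)^C$, then $\mathsf{SC}^{\rm B}=\tilde O(\varepsilon^{2-2\kappa})$.*

## 5 Lower Bounds

### 5.1 Lower Bounds on Label Complexity

The following is our main result.

**Theorem 8.** *Let $d\ge CL$ and $N\le2^{2^{(1-\zeta)d}}$.*

*(a) If $C\varepsilon^{\kappa+1}\le\nu'\le\varepsilon^2$, then $\mathsf{SC}=\Omega(d\nu'/\varepsilon^{2\kappa})$.*

*(b) If $C\varepsilon^{2\kappa}\le\nu'\le\varepsilon^2$, then $\mathsf{SC}^{\rm B}=\Omega(d\nu'/\varepsilon^{2\kappa})$.*

*Both bounds hold even when the marginal is the known uniform distribution on a cube and the oracle is known to rank by the first coordinate.*

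In (a), the learner needs only one bit: the sign that $h^*$ takes on most of a band of mass $5\varepsilon$. One of $2^{d-1}$ coordinates marks a small set of exceptions, whose labels exactly cancel the bias of the rest of the band. The exceptions are too few to matter for the accuracy of the output, but they hide the bit.

The next bounds follow from standard testing arguments and hold for pools of any size. The first also appears in [1].

**Theorem 9.** *For every $N$ and $\nu'$, $\mathsf{SC}=\Omega(\varepsilon^{2-2\kappa})$. If $\nu'\ge1024\varepsilon^2$, then $\mathsf{SC}=\Omega(d\Psi\varepsilon^{2-2\kappa})$.*

### 5.2 Lower Bound on Total Query Complexity

**Theorem 10.** *Let $64\le\theta_0\le1/\varepsilon$ and $\nu'=0$. In the worst case over problems satisfying Condition 1 with VC dimension at most $d$ and $\theta\le\theta_0$, every learner needs $\Omega(\theta_0d+\varepsilon^{2-2\kappa})$ queries in total.*

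Thus the query bound of Theorem 6 is optimal up to logarithms. The upper and lower bounds in [1] differ by a factor $\theta$.

### 5.3 The Noise Tolerance of Comparisons

**Theorem 11.** *Let $d\ge CL$. If $(d/\varepsilon)^C\le N\le2^{2^{(1-\zeta)d}}$, then*
$$\mathsf{SC}=\begin{cases}\tilde\Theta(\varepsilon^{2-2\kappa}),&\nu'\le c\varepsilon^{\kappa+1},\\[2pt] \tilde\Theta\big(\varepsilon^{2-2\kappa}(1+d\Psi)\big),&\nu'\ge C\varepsilon^{\kappa+1}.\end{cases}$$
*For the same pools, $\mathsf{SC}^{\rm B}=\tilde\Theta(\varepsilon^{2-2\kappa})$ when $\nu'\le c\varepsilon^{2\kappa}$, and $\mathsf{SC}^{\rm B}=\Omega(d)$ when $\nu'\ge C\varepsilon^{2\kappa}$.*

*If $N\ge2^{2^{(1+\zeta)d}}$, the displayed formula holds with $\varepsilon^2$ in place of $\varepsilon^{\kappa+1}$.*

This combines Theorems 6–9, using $\mathsf{SC}^{\rm B}\ge\mathsf{SC}$. For $\kappa>1$, monotonicity in $\nu'$ covers the interval $[\varepsilon^2,1024\varepsilon^2]$. For $\kappa=1$, take $C\ge1024$.

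## 6 Conclusion

Under Tsybakov noise, the comparison tolerance of [1] can be raised to order $\varepsilon^{\kappa+1}$, and no further without a doubly exponential pool. Our bounds leave logarithmic factors and a constant-factor window around each threshold. They are worst-case over hypothesis classes and ignore running time, so they do not settle the special case of halfspaces under log-concave distributions.

## Appendix A. Our Techniques

**The Exponent:** In a band of mass $\varepsilon$, labels may have bias only $\varepsilon^{\kappa-1}$. Noiseless exceptions of mass $\varepsilon^\kappa$ cancel this bias. Hiding them in the band costs comparison error about $\varepsilon^\kappa\cdot\varepsilon$. With less error than this, sorting removes enough exceptions for a vote to work.

**Handling Adaptivity:** We show that on most pools every short transcript is almost as likely under a random target as under fair coins. This covers all adaptive strategies at once. The failure probability is doubly exponentially small in $d$, which allows a union bound over a doubly exponential pool.

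**Tools:** Besides elementary concentration and information inequalities, we use these published results.

- **(T1)** [7] On any tournament with $n$ vertices divided into positives and negatives, randomized Quicksort makes $O(n\log n)$ comparisons in expectation. The expected number of wrong pairs in its output equals the number in the tournament.
- **(T2)** [13] For a family of sets of VC dimension at most $D$ and $n\ge D$ i.i.d. draws from $Q$, with probability at least $1-\delta$ every set $A$ in the family satisfies $|Q_n(A)-Q(A)|\le\sqrt{\alpha_nQ(A)}+\alpha_n$. Here $Q_n$ is the empirical measure and $\alpha_n=C(D\log(en/D)+\log(1/\delta))/n$.
- **(T3)** A class of VC dimension at most $d$ has at most $(k+1)^d$ patterns on $k$ points, and at most $(ek/d)^d$ if $k\ge d$ (Sauer's lemma). Under any distribution it contains a $\rho$-cover of size at most $e(d+1)(2e/\rho)^d$ [14]. Its dual has VC dimension less than $2^{d+1}$ [15].

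## Appendix B. Additional Related Work

The closest precedent for our lower-bound method is the $\Omega(\log n)$ bound of Balcan et al. [9] for distinguishing dictators from random functions with a polynomial pool. The use of doubly exponential concentration followed by a union bound comes from Cuff's strong soft-covering lemma [10]. Lemma 14 is a one-sided version, proved here directly.

Cell Vote adapts the discretization of Hanneke and Yang [4], which simulates the repeated queries of Kääriäinen [11]. Hanneke and Yang also separate the Tsybakov and Bernstein conditions for learning from labels alone. Lemma 13 uses Hanneke's idea of setting aside noisy disagreement regions [5], developed further in [6]. The sparse classes in Theorems 9 and 10 follow the pattern of [4, 12].

## Appendix C. Proof of Lemma 4

The sets $\{h\ne h'\}$, $\{h\ne h^*,|f|>t\}$, $\{|f|<t\}$ and $\mathsf{DIS}(B(h^*,r))$ form a family of VC dimension $O(d)$. By (T2), with probability at least $0.99$ all their $P$-masses are within $\omega$ of their true masses. This gives (P4), and gives (P1) after integrating over $t$.

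Apply Condition 1 to the classifier that flips $h^*$ on $\{|f|<\mu v^{\kappa-1}\}$. It shows that this set has true mass at most $v$. Taking $v=u/2$ gives (P3). Markov's inequality gives (P2) with probability at least $0.98$. So the pool is regular with probability at least $0.97$.

Run the procedure with the pool's own labels. Stop if it would exceed $100T$ draws or $100m$ labels, or if an index is drawn twice. Until it stops, it has the same law as the idealized run. Each of the three stopping events has probability at most $0.01$, so the total failure probability is at most $0.03+0.1+0.03$.

Output the member of $\mathbb C$ closest to the returned labeling. On success it is within $\varepsilon/2$ of $h^*$ under $P$, and hence within $\varepsilon$ under the true marginal. ∎

## Appendix D. Proof of Theorem 5

**Trimmed Vote.** Call a point *good* if $\sigma f\ge\tau$. By (1) and (P3), a draw from $A$ fails to be good with probability at most $1/50$. By Markov's inequality, with probability at least $0.88$ at most $k/2$ of the $3k$ draws are not good.

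By (P2) and (T1), the sorted list has in expectation at most $\binom{3k}{2}\nu/a^2$ wrong pairs. So with probability at least $0.9$ it has at most $45k^2\nu/a^2$.

Fix a list with both properties, and let $I$ be its middle third. Each third contains at least $k/2$ good points. A point of $I$ with $h^*=-\sigma$ forms a wrong pair with every good point in one of the outer thirds. Hence $I$ contains at most $90k\nu/a^2=qk$ such points. Given the list, the labels are independent with means $f(x_i)$.

*Case $q\le\tau/4$.* We have $\sigma\sum_If(x_i)\ge\tau k/2-qk\ge\tau k/4$. By Hoeffding's inequality, the vote fails with probability at most $e^{-\tau^2k/32}<0.05$.

*Case $q>\tau/4$.* Let $\mathcal H$ be the set of restrictions to $I$ considered in step 4. It contains $h^*$. Since $k\ge d$ in this case, $|\mathcal H|\le(ek/d)^d$. A member $h$ with majority value $-\sigma$ disagrees with $h^*$ on at least $k/2-qk\ge3k/8$ good points. Therefore
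$$\sum_If(x_i)\big(h^*(x_i)-h(x_i)\big)=2\sum_{i\in I:\,h(x_i)\ne h^*(x_i)}|f(x_i)|\ge\tfrac34\tau k.\tag{2}$$
Let $\xi_i=Y_i-f(x_i)$, and let $E_h\subseteq I$ be the set where $h$ takes its minority value. By Hoeffding's inequality, $|\sum_I\xi_i|$ and all the $|\sum_{E_h}\xi_i|$ are at most $\tau k/10$, except with probability
$$2e^{-\tau^2k/200}+2(ek/d)^de^{-\tau^2k/(200q)}\le0.05.$$
The last step uses the choice of $k$ and $\log(ek/d)=O(L)$. On this event,
$$\Big|\sum_I\xi_ih(x_i)\Big|=\Big|\sum_I\xi_i-2\sum_{E_h}\xi_i\Big|\le0.3\tau k\qquad\text{for all }h\in\mathcal H.$$
With (2), this shows that $h^*$ fits the labels strictly better than every member with majority value $-\sigma$.

In both cases the total failure probability is at most $0.27$.

**Cell Vote.** By (T3), $\log|G|=O(dL)$. Sauer's lemma for the dual class gives $J\le(|G|+1)^{2^{d+1}}$, as claimed.

Choose $g\in G$ with $P(g\ne h^*\mid A)\le\tau/400$. It is constant on each cell. By counting cells, by (1), and by Markov's inequality:

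- $P(\Gamma\mid A)<1/(100J)$ has probability at most $0.01$;
- $g=-\sigma$ on $\Gamma$ has probability at most $0.02$;
- $P(g\ne h^*\mid\Gamma)>\tau/8$ has probability at most $0.02$;
- $P(|f|<\tau\mid\Gamma)>1/4$ has probability at most $0.04$.

If none of these occurs, then $\mathbb E[\sigma f\mid\Gamma]\ge\frac58\tau-\frac18\tau=\tau/2$. The vote then fails with probability less than $0.05$. ∎

## Appendix E. Proof of Theorem 6

**Lemma 12.** *On a regular pool with $\nu\le cr_0^2$, Algorithm 3 with either subroutine returns $g$ with $\operatorname{dist}(g,h^*)\le r_0$, with probability at least $0.99$. With Trimmed Vote it uses $\tilde O(r_0^{2-2\kappa}(1+d\nu/r_0^2))$ labels.*

*Proof.* Suppose a round starts with $h^*\in V$. By (T2), with probability at least $1-\varepsilon$, the distance $\operatorname{dist}_n$ on the $n$ draws satisfies
$$\operatorname{dist}\le2\operatorname{dist}_n+\alpha,\qquad \operatorname{dist}_n\le2\operatorname{dist}+\alpha$$
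throughout $\mathbb C$. By (P2) and (T1), with probability at least $1-\nu/\alpha^2$ the list has at most $(\alpha n)^2$ wrong pairs. Assume both events.

Let $t^*$ be the number of listed negatives. If $\ell$ positives occupy the first $t^*$ places, then $\ell$ negatives come later, giving $\ell^2$ wrong pairs. So $\ell\le\alpha n$.

Round $t^*$ down to a multiple $t$ of $\alpha n$. Then $|t-t_g|\le(2r+2\alpha)n\le3rn$, so $h_t$ is a candidate. The cut at $t$ differs from $h^*$ on at most $3\alpha n$ listed points, so $h_t$ differs from $h^*$ on at most $6\alpha n$. The two agree on unlisted points. Hence $\operatorname{dist}(h_t,h^*)\le13\alpha$.

Every match involving $h_t$ satisfies (1), with $\sigma$ the value of $h_t$ on $A$, because $13\alpha/(r/8)<1/100$. Also $q=5760\nu/r^2\le1/8$. There are $O(1)$ candidates, so by Theorem 5, $h_t$ is undefeated with probability $1-O(\varepsilon)$. Any undefeated candidate is then within $r/4$ of $h_t$, and hence within $r/2$ of $h^*$.

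The failure probabilities over all rounds sum to $O(L\varepsilon+\nu/r_0^2)\le0.01$. There are $O(L^2)$ subroutine calls in total, which gives the label bound. ∎

**Parts (a) and (b).** Take $r_0=\varepsilon/4$. In (a), $q\le\tau/4$ in every round, so each call uses $O(\varepsilon^{2-2\kappa})$ labels. In (b), use Cell Vote, which has the same label cost. The expected number of draws is polynomial in $d/\varepsilon$ in (a), and at most $\exp(Cd2^dL)$ in (b). Apply Lemma 4.

In a round with $h^*\in V$, (P1) gives $V\subseteq B(h^*,3r)$. By (P4), the list has expected length $O(\theta rn)=O(\theta dL)$. Sorting it costs $O(\theta dL\log n)$ comparisons in expectation, and the subroutines add $\tilde O(\varepsilon^{2-2\kappa})$. Markov's inequality gives the comparison bound at an additional failure probability of $0.01$.

**Part (c).** For $\nu'\le c\varepsilon^2$, Lemmas 12 and 4 suffice. For larger noise we need a step that uses only labels.

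**Lemma 13.** *On a regular pool, let $P(R)\le u$ with $\varepsilon/12\le u\le1$, and put $\rho=\varepsilon/(12L)$. With $\tilde O(du^{3-2\kappa}/\varepsilon)$ expected labels and failure probability $O(L\varepsilon)$, one can find $\Delta\subseteq R$ with $P(\Delta)\le u/2$, and a classifier that differs from $h^*$ on mass at most $\rho$ in $R\setminus\Delta$.*

*Proof.* Let $\lambda=\tau(u/4)$. Start with $V=\mathbb C$, $\Delta=\emptyset$ and $r=u$. We maintain three properties:

1. $h^*\in V$.
2. Any two members of $V$ disagree on mass at most $r$ in $R\setminus\Delta$.
3. $\int_\Delta|f|\,dP\le\lambda P(\Delta)/4$.

While $r>\rho$, put $Q=R\setminus\Delta$. For a draw from $P$, let
$$D(h,h')=\Pr[X\in Q,\ h(X)\ne Y=h'(X)]-\Pr[X\in Q,\ h'(X)\ne Y=h(X)].$$
For $h,h'\in V$, both events have probability at most $r$ and belong to a family of VC dimension $O(d)$. By (T2), $O(dL/(\lambda^2r))$ draws give estimates $\hat D$ that are all within $\lambda r/32$, with probability at least $1-\varepsilon$. Only draws in $Q$ need labels.

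Keep those $h\in V$ with $\hat D(h,h')\le\lambda r/32$ for all $h'\in V$. Since $D(h^*,h')\le0$, the target is kept. Every survivor satisfies
$$\int_{Q\cap\{h\ne h^*\}}|f|\,dP=D(h,h^*)\le\lambda r/16.$$
As long as two survivors disagree on mass more than $r/2$ in the current $R\setminus\Delta$, add that part of their disagreement set to $\Delta$. The integral of $|f|$ over the added set is at most $\lambda r/8$, so property 3 persists. When no such pair remains, halve $r$.

At the end, any member of $V$ has the required accuracy. If $P(\Delta)\ge u/2$, then (P3) would give $\int_\Delta|f|\,dP\ge\lambda(P(\Delta)-u/4)\ge\lambda P(\Delta)/2$, contradicting property 3. There are $O(L)$ rounds, each using $O(dLu/(\lambda^2\rho))$ expected labels. ∎

Now let $\nu'>c\varepsilon^2$. Increasing the bound $\nu'$ by a constant factor, we may assume $\nu'\ge\varepsilon^2$. Put $w=C_1\nu/\varepsilon$ for a large constant $C_1\ge1200$. If $w\ge1$, let $R$ be the whole pool.

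If $w<1$, then $\nu\le w^2/C_1^2$, so Lemma 12 finds $g$ within $w$ of $h^*$ using $\tilde O(d\varepsilon^{2-2\kappa})$ labels. Thus $\hat t=P(g=-1)$ is within $w$ of $t^*=P(h^*=-1)$. Quicksort the whole pool. With probability at least $0.99$, the list has at most $50\nu N^2$ wrong pairs. Let $R$ consist of the positions $i$ with $\hat t-2w<i/N\le\hat t+2w$. Label earlier points $-1$ and later points $+1$.

A positive point before $R$ has at least $wN$ negatives after it. A negative point after $R$ has at least $wN$ positives before it. So the mistakes outside $R$ have mass at most $100\nu/w\le\varepsilon/12$.

In either case, $P(R)\le u_0:=\min\{1,5w\}=\Theta(s\varepsilon)$. Apply Lemma 13 with $u=u_0$, and recurse on $\Delta$ with $u/2$, stopping if a call returns too large a set. After at most $L$ calls, the remaining mass is at most $\varepsilon/12$, and we label it arbitrarily. With probability at least $0.9$, the total error is at most $\varepsilon/12+L\rho+\varepsilon/12=\varepsilon/4$. The expected number of labels is
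$$\tilde O\Big(\frac d\varepsilon\max\{u_0^{3-2\kappa},\varepsilon^{3-2\kappa}\}\Big)=\tilde O(d\Psi\varepsilon^{2-2\kappa}).$$
The expected number of draws is polynomial in $d/\varepsilon$, so Lemma 4 applies. ∎

## Appendix F. Proof of Theorem 7

Quicksort a regular pool. With probability at least $0.95$, the list has at most $10\nu N^2$ wrong pairs. For $t\in\{0,1/N,\dots,1\}$, let $g_t$ label exactly the first $tN$ points negative. Put $t^*=P(h^*=-1)$. The counting argument in Lemma 12 gives $\operatorname{dist}(g_{t^*},h^*)\le\rho:=2\sqrt{10\nu}$.

Let $\mathcal T$ contain those $t$ for which $g_t$ is within $\rho$ of some member of $\mathbb C$. Then $t^*\in\mathcal T$. For $t\in\mathcal T$ with $|t-t^*|\ge\varepsilon/16$, Condition 2 and (P1), applied to that member, give
$$\mathsf{err}_P(g_t)-\mathsf{err}_P(g_{t^*})\ge\mu(|t-t^*|-2\rho-\omega)^\kappa-\omega-2\rho\ge c_1|t-t^*|^\kappa,\tag{3}$$
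where $c_1=\mu2^{-\kappa-1}$. The last step holds because $\rho$ and $\omega$ are at most a sufficiently small multiple of $\varepsilon^\kappa$.

Suppose we know $t_0$ with $|t_0-t^*|\le r$, where $r>\varepsilon/8$. The thresholds within $r$ of $t_0$ disagree only on a window of mass between $r/2$ and $2r$. Label $CLr^{2-2\kappa}$ draws from this window. By (T2), with probability at least $1-\varepsilon$, this estimates all their conditional errors to within $c_12^{-\kappa}r^{\kappa-1}/5$.

The empirical minimizer over $\{t\in\mathcal T:|t-t_0|\le r\}$ then has error less than $\mathsf{err}_P(g_{t^*})+c_1(r/2)^\kappa$. By (3), it lies within $r/2$ of $t^*$.

Start with $r=1$ and repeat until $r\le\varepsilon/8$. The result is within $\varepsilon/8+\rho\le\varepsilon/4$ of $h^*$, at a cost of $\tilde O(\varepsilon^{2-2\kappa})$ labels. Apply Lemma 4. ∎

## Appendix G. Proofs of the Lower Bounds

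Let $X$ be uniform on $[0,1]^{M+1}$, with coordinates $x_0,\dots,x_M$ and $M=2^{d-1}$. Unless stated otherwise, $Z(x,x')=1$ exactly when $x_0>x_0'$. The *band* is $\{x_0\le\beta\}$, where $\beta\le1/2$. Outside it, $f=1$ and every hypothesis equals $+1$. Consequently, both points of a wrong pair lie in the band.

Put $\gamma=\mu(2\beta)^{\kappa-1}\le1/2$. If $|f|\ge\gamma$ on the band, then Condition 1 holds. Indeed, a set $A$ of mass $v\le2\beta$ has $\int_A|f|\ge\gamma v\ge\mu v^\kappa$. A set of mass $v>2\beta$ has $\int_A|f|\ge v-\beta\ge v/2\ge\mu v^\kappa$.

### G.1 Proof of Theorem 8

**Lemma 14.** *Let $d$ and $N$ be as in Theorem 8, and let $\chi\ge\varepsilon^{2\kappa}$. Suppose $\phi:[0,\beta]\times[0,1]\to[-1,1]$ satisfies, for every $u$,*
$$\int_0^1\phi(u,z)\,dz=0,\qquad\int_0^1\phi(u,z)^2\,dz\le\chi.$$
*Let $\mathbf P_j$ be the law of a learner's run when $f(x)=\phi(x_0,x_j)$ on the band, and $\mathbf P_0$ its law when $f=0$ there. If the learner uses at most $m\le\zeta d/(4\chi)$ labels, then every event $E$ determined by its output satisfies*
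$$\frac1M\sum_{j=1}^M\mathbf P_j(E)\ge0.9\,\big(\mathbf P_0(E)-0.05\big).$$

*Proof.* Condition on the coordinates $X_{i,0}$ of the pool. For a set $I$ of at most $m$ band points and $y\in\{\pm1\}^I$, define
$$W_j=\prod_{i\in I}\big(1+y_i\phi(X_{i,0},X_{i,j})\big),\qquad \overline W(I,y)=\frac1M\sum_{j=1}^MW_j.$$
The $W_j$ are independent and nonnegative. They have mean $1$ and second moment at most $v:=(1+\chi)^m\le2^{\zeta d/2}$.

Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\mathbb Ee^{-tW_j}\le e^{-t+t^2v/2}$ for $t>0$. Markov's inequality with $t=1/(10v)$ gives
$$\Pr[\overline W(I,y)<0.9]\le e^{-M/(200v)}.$$
There are at most $(2N+1)^m$ pairs $(I,y)$, and $\ln(2N+1)\le2\cdot2^{(1-\zeta)d}$. So the probability that some pair has $\overline W<0.9$ is at most
$$\exp\Big(2^{(1-\zeta)d}\big(2m-2^{\zeta d/2}/400\big)\Big)\le0.05.$$
The last step uses $m\le d\varepsilon^{-2\kappa}$ and $d\ge CL$.

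Fix pool instances for which every pair has $\overline W\ge0.9$, and fix the learner's coins. All comparisons and all labels outside the band are now determined. The learner is therefore a decision tree on the band labels. A leaf that prescribes labels $y$ on $I$ has probability $2^{-|I|}$ under $\mathbf P_0$, and probability $2^{-|I|}\overline W(I,y)$ under the mixture. Sum over the leaves in $E$. Then average over the instances and coins, whose law is the same in all the experiments. ∎

Both constructions use $\beta=5\varepsilon$ and a class $\{h_{\sigma,j}:\sigma=\pm1,\ 1\le j\le M\}$. It has $2^d$ members, so its VC dimension is at most $d$. On the band, the target $h_{\sigma,j}$ has regression function $\phi_\sigma(x_0,x_j)$.

Suppose that both $\phi_\sigma$ satisfy the hypotheses of Lemma 14, and that classifiers with opposite $\sigma$ are more than $2\varepsilon$ apart. Consider a learner using at most $\zeta d/(4\chi)$ labels. Let $E$ be the event that its output is within $\varepsilon$ of some $h_{+,j}$. The learner fails on $E$ when $\sigma=-1$, and on $E^c$ when $\sigma=+1$. One of these two events has $\mathbf P_0$-probability at least $1/2$. By Lemma 14, the learner fails on some target with probability at least
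$$0.9\cdot0.45=0.405>1/3.\tag{4}$$
It remains to construct valid problems with $\chi=C\varepsilon^{2\kappa}/\nu'$.

**Part (a).** Let $p=\nu'/(2\beta^2)$. The assumed range of $\nu'$ gives $\gamma\le p\le1/50$. Define
$$\phi_\sigma(u,z)=\begin{cases}\sigma\gamma,&z>p,\\-\sigma\gamma(1-p)/p,&z\le p,\end{cases}$$
and let $h_{\sigma,j}(x)=\operatorname{sign}\phi_\sigma(x_0,x_j)$ on the band.

We have $\gamma\le|\phi_\sigma|\le1$, so Condition 1 holds. A wrong pair consists of two band points, exactly one of which has $x_j\le p$. Such pairs have probability at most $2p\beta^2=\nu'$, so Condition 3 holds. Classifiers with opposite $\sigma$ differ on mass at least $\beta(1-2p)>2\varepsilon$. Finally,
$$\int\phi_\sigma\,dz=0,\qquad\int\phi_\sigma^2\,dz=\frac{\gamma^2(1-p)}p=O(\varepsilon^{2\kappa}/\nu').$$

**Part (b).** Let $b=\sqrt{\nu'}\le\varepsilon$, $R_+=[0,b]$ and $R_-=(\beta-b,\beta]$. Put $\lambda=2\mu\beta^\kappa/b$, which is at most $1$ in the assumed range. On the band define
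$$h_{\sigma,j}(x)=\begin{cases}\operatorname{sign}(x_j-\frac12),&x_0\in R_\sigma,\\ \sigma,&\text{otherwise,}\end{cases}\qquad \phi_\sigma(u,z)=\lambda\operatorname{sign}(z-\tfrac12)\,\mathbf 1\{u\in R_\sigma\}.$$
The classifier $h_{\sigma,j}$ is negative below $R_\sigma$ and positive above it. So wrong pairs have probability at most $b^2=\nu'$.

Every other member of the class disagrees with $h_{\sigma,j}$ on half of $\{x_0\in R_\sigma\}$. Its excess error is therefore at least $\lambda b/2=\mu\beta^\kappa$. Since all distances are at most $\beta$, Condition 2 holds. Classifiers with opposite $\sigma$ differ on mass at least $\beta-2b\ge3\varepsilon$. Also $\int\phi_\sigma\,dz=0$ and $\int\phi_\sigma^2\,dz\le\lambda^2=O(\varepsilon^{2\kappa}/\nu')$.

To make the Bayes classifier unique, replace the zero values of $f$ by $\sigma/(100(m+1))$, where $m$ is the label budget. This preserves Conditions 2 and 3. It changes the probability in (4) by at most $0.01$, so that probability remains above $1/3$. ∎

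### G.2 Proof of Theorem 9

Two labels with means $\gamma$ and $-\gamma$ have Kullback–Leibler divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$.

For the first bound, take $\beta=5\varepsilon$ and the two targets with $f=\pm\gamma$ on the band. The oracle is correct for both. A successful learner distinguishes them with probability at least $2/3$. By the chain rule and Pinsker's inequality, it needs $\Omega(\gamma^{-2})=\Omega(\varepsilon^{2-2\kappa})$ labels.

For the second, take an integer $K\ge2$ with $\beta=16K\varepsilon\le1/2$. Divide $[0,\beta]$ into $d$ blocks of $K$ equal cells. For $v\in[K]^d$, let $h_v$ be negative exactly on cell $v_b$ of each block $b$. This class has VC dimension $d$. Put $f=\gamma h_v$ on the band. The negative set has mass $16\varepsilon$, so the comparison error is at most $512K\varepsilon^2$.

Draw $v$ uniformly, run a learner with budget $m$, and let $h_{\hat v}$ be closest to its output. On success, $h_{\hat v}$ is within $2\varepsilon$ of $h_v$. Each incorrect block contributes $32\varepsilon/d$, so at most $d/16$ blocks are incorrect. Hence the average of $\Pr[\hat v_b=v_b]$ over $b$ is at least $\frac23\cdot\frac{15}{16}=\frac58$.

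At most $d/32$ blocks receive more than $T=32m/d$ labels. We can therefore fix a block $b$ and the other coordinates of $v$ so that
$$\frac1K\sum_{j=1}^K\mathbf Q_j[\hat v_b=j,\ \text{block }b\text{ receives at most }T\text{ labels}]\ge\frac{19}{32},\tag{5}$$
where $\mathbf Q_j$ is the law of the run when $v_b=j$.

Stop the learner before it exceeds $T$ labels in block $b$. Let $\mathbf Q_0$ be the law when $f=\gamma$ throughout that block. The chain rule gives $\sum_j\mathrm{KL}(\mathbf Q_0\|\mathbf Q_j)\le4\gamma^2T$. The events in (5) are disjoint, so Pinsker's and Jensen's inequalities give
$$\frac{19}{32}\le\frac1K+\sqrt{\frac{2\gamma^2T}K}.$$
Thus $m=\Omega(dK/\gamma^2)=\Omega(dK^{3-2\kappa}\varepsilon^{2-2\kappa})$. Choose $K=2$ if $\kappa\ge3/2$, and $K=\lfloor s/512\rfloor$ otherwise. Both choices satisfy $K\ge2$, $\beta\le1/2$ and $512K\varepsilon^2\le\nu'$. ∎

### G.3 Proof of Theorem 10

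The two-target problem of Section G.2 has $\theta=1$ and gives the term $\varepsilon^{2-2\kappa}$.

For the other term, use the block class with $K=\lfloor\theta_0/32\rfloor$, noiseless labels, and the oracle $Z(x,x')=h_v(x)$. This oracle is never wrong, and $\theta\le\beta/\varepsilon=16K\le\theta_0$. Each comparison can be simulated by one label query. So (5) holds with $m$ the total query budget.

Let $\mathbf Q_0$ now be the noiseless run in which block $b$ is entirely positive. The runs under $\mathbf Q_j$ and $\mathbf Q_0$ coincide until cell $j$ is queried. The stopped run under $\mathbf Q_0$ queries at most $T$ cells of the block and names at most one in its output. Hence $19/32\le(T+1)/K$. Since $K\ge2$, this gives $T\ge3K/32$, and so $m=\Omega(\theta_0d)$. ∎
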